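\documentclass[a4paper,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Approach to the Limit Theorem\\ of D\"umbgen and Wellner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen and Wellner showed that Berk--Jones type statistics with an additive iterated logarithm correction converge in distribution to a functional of the Brownian bridge, and that their critical values converge too. We give a short proof for the full range of parameters, $s \in \RR$ and $\nu > 3/4$. It rests on Doob's maximal inequality and Donsker's theorem, and it needs neither a strong approximation nor a law of the iterated logarithm. The main step is a boundary crossing inequality for the uniform empirical process, obtained from a mixture of product martingales.
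\end{abstract}

\paragraph{AMS subject classifications.} 62G30, 60F05 (primary); 60G44, 62G10 (secondary).

\paragraph{Key words.} Goodness-of-fit, limit distribution, martingale, method of mixtures, uniform empirical process.

\section{Introduction and motivation}

\subsection{Some classical facts}

Let $\xi_1,\ldots,\xi_n$, $n \ge 2$, be independent and uniform on $(0,1)$, with order statistics $\xi_{n:1} < \cdots < \xi_{n:n}$ and empirical distribution function $\GG_n$. Any continuous null distribution reduces to this one by the probability integral transformation. We write
\[
	\UU_n(t) := \sqrt{n}\,(\GG_n(t) - t), \qquad Z_n(t) := \frac{\UU_n(t)}{\sqrt{t(1-t)}} .
\]
The process $\UU_n$ converges in distribution to a Brownian bridge $\UU$. This settles the behavior of $Z_n$ on compact subsets of $(0,1)$, but not near $0$ and $1$, and indeed $\sup_t |Z_n(t)| \to_p \infty$; see \cite{SW}. (Limits are taken as $n \to \infty$ if nothing else is indicated.)

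\subsection{The statistics of D\"umbgen and Wellner}

For $s \in \RR$ let $\phi_s : (0,\infty) \to [0,\infty)$ be determined by $\phi_s(1) = \phi_s'(1) = 0$ and $\phi_s''(x) = x^{s-2}$. If $s > 0$, it extends continuously to $0$ with $\phi_s(0) = 1/s$. Put
\[
	K_s(u,t) := t\,\phi_s\Bigl(\frac{u}{t}\Bigr) + (1-t)\,\phi_s\Bigl(\frac{1-u}{1-t}\Bigr) .
\]
In particular, $nK_2(\GG_n(t),t) = Z_n(t)^2/2$. The supremum of $nK_1(\GG_n(t),t)$ is the statistic of Berk and Jones \cite{BJ}, which underlies Owen's \cite{Owen} confidence bands. Other values of $s$ were studied by Jager and Wellner \cite{JW}.

These suprema are dominated by the tails. To give the center its share, D\"umbgen and Wellner \cite{DW} subtract a correction built from
\[
	C(t) := \log\log\frac{e}{4t(1-t)}, \qquad
	C_\nu(t) := C(t) + \nu \log\bigl(1 + C(t)^2\bigr) ,
\]
with $C_\nu(0) = C_\nu(1) := \infty$. Let $C_\nu(u,t)$ be the minimum of $C_\nu$ over the closed interval with endpoints $u$ and $t$. Let $\TT_n := (0,1)$ if $s > 0$ and $\TT_n := [\xi_{n:1},\xi_{n:n})$ if $s \le 0$. Their statistic is
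\[
	T_{n,s,\nu} := \sup_{t \in \TT_n} X_n(t)
	\quad\text{with}\quad
	X_n(t) := nK_s(\GG_n(t),t) - C_\nu(\GG_n(t),t) ,
\]
and their main theorem identifies its limit, for $\nu > 3/4$, as
\[
	T_\nu := \sup_{t \in (0,1)} \Bigl( \frac{\UU(t)^2}{2t(1-t)} - C_\nu(t) \Bigr) .
\]

\subsection{Earlier proofs}

We know of one proof for all $s \in \RR$ and $\nu > 3/4$, the one in \cite[Section~4]{DW}. It starts from Kolmogorov's upper class test, which gives $T_\nu < \infty$. The case $s = 2$ is derived from the weighted coupling of $\UU_n$ with Brownian bridges due to Cs\"org\H{o} et al.\ \cite{CCHM}, together with two results of that paper on the growth of suprema of $Z_n^2$. Linear bounds and a R\'enyi type bound for $\GG_n(t)/t$ lead to general $s$. The quantiles are treated with Borell's \cite{Borell} log-concavity theorem and a small ball estimate.

A second route, by blocking and exponential inequalities, appears in the 2014 version of \cite{DW} and in Section~S.2 of its supplement. It avoids the coupling, but for the empirical process it is carried out for $s = 1$ and reaches only $\nu > 1$.

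\subsection{The present approach and its sources}

We bound the tails of the empirical process directly. Near $0$ there are three observations. Where $nt$ is bounded, $nK_s$ is stochastically bounded while the correction diverges. Where $nt$ is large, second moments show that $|Z_n(t)|^3$ is at most of order $\sqrt{nt}$, which is just enough to replace $nK_s$ with $Z_n^2/2$ at a bounded cost. Within that same range, a crossing of the boundary forces a certain nonnegative martingale above a fixed level, and the mean of this martingale is at most a tail of Kolmogorov's integral. Finiteness of $T_\nu$ comes out as a by-product.

Mixtures of martingales go back to Ville \cite{Ville} and to Robbins and Siegmund \cite{RS}. Closest to our crossing inequality is Section~3 of Sasai, Miyabe and Takemura \cite{SMT}; see also \cite{SatoMT}. They prove an almost sure upper class result for discrete-time martingales by mixing products over time, with Kolmogorov's integrand as the weight and under a similar cubic condition. We adapt that argument to products over the observations, with $n$ fixed and $t$ playing the role of time. Up to reflection and parametrization, these products are the martingales in Reeve's \cite{Reeve} proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. The split into center and tails and the comparison of $K_s$ with $K_2$ are as in \cite{DW,JW}.

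Section~\ref{sec:results} states the theorem and the crossing inequality. Section~\ref{sec:proofs} contains all proofs.

\section{The limit distribution and a crossing inequality}
\label{sec:results}

For $\alpha \in (0,1)$ let $\kappa_{n,s,\nu,\alpha}$ and $\kappa_{\nu,\alpha}$ be the $(1-\alpha)$-quantiles of $T_{n,s,\nu}$ and $T_\nu$, where the $(1-\alpha)$-quantile of $T$ is the smallest $x$ with $P(T \le x) \ge 1-\alpha$. The result to be proved is Theorem~2.1 of \cite{DW}.

\begin{theorem}
\label{thm:main}
Let $\nu > 3/4$ and $s \in \RR$. Then $T_\nu < \infty$ almost surely,
\[
	T_{n,s,\nu} \to_d T_\nu ,
\]
and $\kappa_{n,s,\nu,\alpha} \to \kappa_{\nu,\alpha} > 0$ for every $\alpha \in (0,1)$.
\end{theorem}

Our main tool holds for each sample size. Let $\sigma_n(t) := \sqrt{nt/(1-t)}$.

\begin{proposition}
\label{prop:crossing}
Let $0 < \rho \le 1/4$, and let $b : (0,\sqrt{\rho}\,] \to [3,\infty)$ be continuous and non-increasing with $b(t) \le t^{-1/2}$. Then
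\[
	P\bigl( b(t) \le |Z_n(t)| \le \sigma_n(t)^{1/3} \ \text{for some} \ t \in (0,\rho] \bigr)
	\le 25 \int_0^{\sqrt{\rho}} b(r)\, e^{-b(r)^2/2} \, \frac{dr}{r} .
\]
\end{proposition}

\begin{remark}[Scope]
The proof remains valid if $C_\nu(\GG_n(t),t)$ is replaced with $C_\nu(t)$, since inequality \eqref{eq:penalty} below then becomes trivial. With $s = 2$ this gives Theorem~2.2 of \cite{DW}. In the course of their proof, D\"umbgen and Wellner also show that the distribution function of $T_\nu$ is continuous and strictly increasing on all of $[0,\infty)$. Theorem~\ref{thm:main} does not require this, and we prove only the weaker Lemma~\ref{lem:quantile}.
\end{remark}

\section{Proofs for Section~\ref{sec:results}}
\label{sec:proofs}

We rely on two textbook results; see, for instance, \cite{SW}.

\begin{fact}[Doob]
\label{fact:Doob}
If $(M(t))_{t \in [0,\tau]}$ is a nonnegative right-continuous submartingale, then $P(\sup_t M(t) \ge x) \le EM(\tau)/x$ for all $x > 0$.
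\end{fact}

\begin{fact}[Donsker]
\label{fact:Donsker}
$\UU_n \to_d \UU$ in $\ell^\infty([0,1])$.
\end{fact}

For $t \in [0,1/2]$ we abbreviate $v := t/(1-t) \in [t,2t]$ and $\sigma := \sigma_n(t) = \sqrt{nv}$, and we set
\[
	Y_i(t) := 1 - \frac{1_{[\xi_i > t]}}{1-t} \in \{1,-v\}, \qquad S(t) := \sum_{i=1}^n Y_i(t) .
\]
Since $P(\xi_i > t' \mid \xi_i > t) = (1-t')/(1-t)$ for $t \le t'$, the $Y_i$ are independent right-continuous martingales with mean $0$, variance $v$ and $|Y_i| \le 1$. With respect to their joint filtration, $S$ is a martingale with $ES(t)^2 = \sigma^2$, and $S(t) = \sigma Z_n(t)$ for $t > 0$.

\subsection{Proof of Proposition~\ref{prop:crossing}}

By independence,
\[
	L_\theta(t) := \prod_{i=1}^n \bigl( 1 + \theta Y_i(t) \bigr), \qquad t \in [0,1/2],
\]
is a positive martingale with mean $1$ for each $\theta \in (0,1/2]$. We have $Y_i^2 = v + (1-v)Y_i$, so $\sum_i Y_i^2 \le \sigma^2 + |S|$. As $\log(1+x) \ge x - x^2/2 - |x|^3$ for $|x| \le 1/2$, it follows that
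\begin{equation}
\label{eq:logL}
	\log L_\theta \ge \theta S - (1/2 + \theta)\,\theta^2 (\sigma^2 + |S|) .
\end{equation}
The function $g := b\,e^{-b^2/2}$ is non-decreasing, because $b \ge 1$ is non-increasing. Let $J := \{r : 2/\sqrt{n} \le r \le \sqrt{\rho}\}$ and
\[
	M(t) := \int_J L_{1/(r\sqrt{n})}(t)\, g(r)\, \frac{dr}{r} .
\]
By Fubini's theorem and bounded convergence, $M$ is a nonnegative right-continuous martingale. Its mean is at most $I := \int_0^{\sqrt{\rho}} g(r)\,dr/r$.

Suppose that for some $t \in (0,\rho]$ the numbers $\beta := b(t)$ and $z := Z_n(t)$ satisfy $\beta \le z \le \sigma^{1/3}$. For $y \in [\beta-1,\beta]$ consider
\[
	r := \sqrt{v}/y \quad\text{and}\quad \theta := 1/(r\sqrt{n}) = y/\sigma .
\]
From $2 \le y \le t^{-1/2}$ we get $t \le r \le \sqrt{\rho}$, and $\sigma \ge \beta^3$ gives $\theta \le 1/9$. Hence $r \in J$ and $g(r) \ge g(t) = \beta e^{-\beta^2/2}$. Moreover, \eqref{eq:logL} and $y \le z$ yield
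\[
	\log L_\theta(t)
	\ge yz - \frac{y^2}{2} - \frac{y^3 + y^2 z}{\sigma}
	\ge y\beta - \frac{y^2}{2} - 2
	\ge \frac{\beta^2}{2} - \frac{5}{2} .
\]
Integrating only over these values of $r$, for which $|dr/r| = dy/y$, we obtain
\[
	M(t) \ge e^{-5/2} \beta \int_{\beta-1}^{\beta} \frac{dy}{y} \ge e^{-5/2} .
\]
By Fact~\ref{fact:Doob}, such a point $t$ exists with probability at most $e^{5/2} I$. The same argument with $-Y_i$ in place of $Y_i$ applies to $-Z_n$, and $2e^{5/2} < 25$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma, an inequality of H\'ajek--R\'enyi type \cite{HR}, shows that the upper restriction on $|Z_n|$ in Proposition~\ref{prop:crossing} costs little.

\begin{lemma}
\label{lem:crude}
For any $m > 0$,
\[
	P\bigl( |Z_n(t)| > \sigma_n(t)^{1/3} \ \text{for some} \ t \le 1/2 \ \text{with} \ \sigma_n(t) \ge m \bigr) \le 11\, m^{-2/3} .
\]
\end{lemma}

\begin{proof}
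If $a \le \sigma \le 2a$ and $|Z_n| > \sigma^{1/3}$, then $S^2 > a^{8/3}$. By Fact~\ref{fact:Doob} for $S^2$, this happens for some $t \le 1/2$ with probability at most $4a^2/a^{8/3} = 4a^{-2/3}$. Now sum over $a = 2^k m$, $k \ge 0$.
\end{proof}

The second lemma is deterministic. It involves the relative error
\[
	\delta = \delta_n(t) := \frac{\GG_n(t) - t}{\min(t,1-t)} .
\]
For $t \le 1/2$ we have $\delta = Z_n(t)/\sigma$ and
\begin{equation}
\label{eq:Ks}
	K_s(\GG_n(t),t) = t\,\phi_s(1+\delta) + (1-t)\,\phi_s(1 - v\delta) .
\end{equation}

\begin{lemma}
\label{lem:Taylor}
For all $t \in (0,1)$,
\begin{equation}
\label{eq:penalty}
	0 \le C_\nu(t) - C_\nu(\GG_n(t),t) \le (1+\nu)|\delta| .
\end{equation}
If $|\delta| \le 1/2$, then $t \in \TT_n$, and with a constant $c$ depending only on $s$ and $\nu$,
\begin{equation}
\label{eq:Taylor}
	\bigl| X_n(t) - Z_n(t)^2/2 + C_\nu(t) \bigr| \le c\,|\delta| \bigl( 1 + Z_n(t)^2 \bigr) .
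\end{equation}
\end{lemma}

\begin{proof}
Put $u := \GG_n(t)$. Both inequalities concern only the pair $(u,t)$ and are invariant under $(u,t) \mapsto (1-u,1-t)$, so let $t \le 1/2$. For $0 < x \le 1/2$,
\[
	-C_\nu'(x) = \Bigl( 1 + \frac{2\nu C(x)}{1 + C(x)^2} \Bigr) \frac{1-2x}{x(1-x)}\, e^{-C(x)} \in \Bigl[ 0, \frac{1+\nu}{x} \Bigr] .
\]
The minimum defining $C_\nu(u,t)$ is therefore attained at $\min\{\max(u,t),1/2\}$. This point lies in $[t,1/2]$, within distance $t|\delta|$ of $t$, which gives \eqref{eq:penalty}.

If $|\delta| \le 1/2$, then $0 < u < 1$, so $t \in \TT_n$. By Taylor's formula, $\phi_s(1+x) = \phi_2(1+x)(1 + O(|x|))$ for $|x| \le 1/2$. Thus \eqref{eq:Ks} gives $nK_s(u,t) = (1 + O(|\delta|))\,Z_n(t)^2/2$, and \eqref{eq:Taylor} follows.
\end{proof}

Now we can show that the tails do not contribute.

\begin{lemma}
\label{lem:tails}
As $\rho \searrow 0$,
\[
	\eps(\rho) := \limsup_{n \to \infty} P\bigl( X_n(t) > 0 \ \text{for some} \ t \in \TT_n \setminus [\rho,1-\rho] \bigr) \to 0 .
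\]
\end{lemma}

\begin{proof}
By right-continuity of $X_n$, the sample points may be left out of $\TT_n$. At all other points, replacing each $\xi_i$ with $1-\xi_i$ reflects $\TT_n$ and $X_n$ about $1/2$. So both tails have the same probability, and we consider $t \in \TT_n \cap (0,\rho)$. Fix $m \ge 3$.

\emph{Points with $\sigma < m$.} Here $t \le v < m^2/n$. If $t \ge \xi_{n:1}$, then
\[
	m^{-2} \le 1 + \delta = \frac{n\GG_n(t)}{nt} \le \frac{n\GG_n(m^2/n)}{n\xi_{n:1}} = O_p(1) ,
\]
because the last numerator has mean at most $m^2$ and $P(n\xi_{n:1} \le x) \le x$. Points $t < \xi_{n:1}$ occur only if $s > 0$, and there $\delta = -1$ and $\phi_s(1+\delta) = 1/s$. Hence $\delta$ and $\phi_s(1+\delta)$ are $O_p(1)$, and $\phi_s(1 - v\delta) = O_p(n^{-2})$, uniformly in these $t$. By \eqref{eq:Ks} and \eqref{eq:penalty}, the supremum of $X_n$ over these points is at most
\[
	O_p(1) - C_\nu(m^2/n) \to_p -\infty .
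\]

\emph{Points with $\sigma \ge m$.} By Lemma~\ref{lem:crude}, outside an event of probability at most $11 m^{-2/3}$, all of them satisfy $|Z_n| \le \sigma^{1/3}$. Then $|\delta| \le m^{-2/3} < 1/2$ and $|\delta| Z_n^2 \le 1$, so \eqref{eq:Taylor} gives $X_n \le Z_n^2/2 - C_\nu + 2c$. For small $\rho$, the function
\[
	b := \sqrt{2C_\nu - 4c}
\]
meets the assumptions of Proposition~\ref{prop:crossing}, and $X_n(t) > 0$ implies $|Z_n(t)| \ge b(t)$.

Since $b$ does not depend on $m$, we may combine the two cases and let $m \to \infty$. This shows that
\[
	\eps(\rho) \le 50 \int_0^{\sqrt{\rho}} b(r)\, e^{-b(r)^2/2} \, \frac{dr}{r} .
\]
Substitute $x = \log\log(1/r)$. Then $|dr/r| = e^x\,dx$ and $b(r)^2/2 = x + 2\nu\log x + O(1)$, so
\[
	\eps(\rho) = O\Bigl( \int_{\log\log(1/\sqrt{\rho})}^\infty x^{1/2 - 2\nu}\, dx \Bigr) .
\]
This tends to $0$ because $\nu > 3/4$.
\end{proof}

We turn to the convergence in distribution. For $0 < \rho < 1/2$ let $T_n^{(\rho)}$ and $T^{(\rho)}$ be the suprema defining $T_{n,s,\nu}$ and $T_\nu$, restricted to $t \in [\rho,1-\rho]$. On this interval, $Z_n = O_p(1)$ and $\delta = O_p(n^{-1/2})$ uniformly, by Fact~\ref{fact:Donsker}. So Lemma~\ref{lem:Taylor} and the continuous mapping theorem give
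\[
	T_n^{(\rho)} \to_d T^{(\rho)} < \infty .
\]
With probability tending to one, $1/2 \in \TT_n$ and $T_n^{(\rho)} \ge X_n(1/2) \ge 0$, since $C_\nu(\cdot,1/2) = 0$. Hence $\limsup_n P(T_{n,s,\nu} \ne T_n^{(\rho)}) \le \eps(\rho)$. Also $T_{n,s,\nu} \ge T_n^{(\rho')}$ for every $\rho'$, and $T^{(\rho')} \nearrow T_\nu$ as $\rho' \searrow 0$. The portmanteau theorem now yields, for all $x \in \RR$ and $0 < \rho < 1/2$,
\begin{align*}
	P(T_\nu > x) = \sup_{\rho'} P(T^{(\rho')} > x)
	&\le \liminf_{n \to \infty} P(T_{n,s,\nu} > x) \\
	&\le \limsup_{n \to \infty} P(T_{n,s,\nu} > x)
	\le P(T^{(\rho)} \ge x) + \eps(\rho) .
\end{align*}
Letting $x \to \infty$ and then $\rho \searrow 0$ shows that $P(T_\nu = \infty) = 0$. Bounding $T^{(\rho)}$ by $T_\nu$ and letting $\rho \searrow 0$ for fixed $x$ shows that $T_{n,s,\nu} \to_d T_\nu$.

For the quantiles we condition on all but one Gaussian coordinate, a standard device (cf.\ \cite{DLS}).

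\begin{lemma}
\label{lem:quantile}
The quantile $\kappa := \kappa_{\nu,\alpha}$ is positive, and $P(T_\nu \le x) > 1-\alpha$ for all $x > \kappa$.
\end{lemma}

\begin{proof}
The variable $\zeta := 2\UU(1/2)$ is standard Gaussian, and $T_\nu \ge \zeta^2/2 > 0$ almost surely. Thus $\kappa > 0$. Let $h(t) := E(\zeta\,\UU(t)) = \min(t,1-t)$. Then $\VV := \UU - \zeta h$ is independent of $\zeta$, and $T_\nu = f_\VV(\zeta)$ with
\[
	f_\VV(z) := \sup_{t \in (0,1)} \Bigl( \frac{(\VV(t) + z h(t))^2}{2t(1-t)} - C_\nu(t) \Bigr) \ge \frac{z^2}{2} .
\]
Almost surely, the convex function $f_\VV$ is finite almost everywhere, because $T_\nu < \infty$. It is then finite and continuous on $\RR$. The event $\{\inf_z f_\VV(z) \le \kappa\}$ has probability at least $1-\alpha > 0$. On this event, the open set $\{z : \kappa < f_\VV(z) < x\}$ is nonempty by the intermediate value theorem, so it has positive Gaussian measure. By independence, $P(\kappa < T_\nu < x) > 0$.
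\end{proof}

Finally, let $x_1 < \kappa < x_2$ be continuity points of the distribution function of $T_\nu$. The definition of $\kappa$ and Lemma~\ref{lem:quantile} give $P(T_\nu \le x_1) < 1-\alpha < P(T_\nu \le x_2)$. For large $n$ the same inequalities hold for $T_{n,s,\nu}$, whence $x_1 < \kappa_{n,s,\nu,\alpha} \le x_2$. Since $x_1$ and $x_2$ can be chosen arbitrarily close to $\kappa$, Theorem~\ref{thm:main} is proved. \qed

\end{document}
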